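# Removing a Degree Promise without Secret Memory: The Price of Node Pan-Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-private algorithms for graph streams are easiest to design under a promised bound $D$ on the degrees. Jain, Smith and Wagaman showed that this promise can be removed from the privacy guarantee at polylogarithmic cost. Their transformation keeps sensitive information in memory. We prove that every transformation with comparable accuracy must do so.

We study *pan-private* algorithms, which remain private if their memory is inspected once. Take $n$ nodes, $\varepsilon=1$, an inverse polynomial $\delta\le 1/n$, a stream length between $n$ and $\mathrm{poly}(n)$, and $11\ln n\le D\le\mathrm{polylog}\,n$. For one answer at the end of a $D$-bounded stream, the optimal errors are as follows.

- For the edge count, the error is $\mathrm{polylog}\,n$ if privacy may rely on the promise, and $\widetilde\Theta(\sqrt n)$ if it may not.
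- For the degree histogram, it is $\widetilde\Theta(\sqrt n)$ with the promise, and $\widetilde\Theta(n)$ without it.
- For the number of connected components, it is $\Theta(n)$ in both cases.

The lower bounds allow unlimited time and space, and they also apply to continual release. Our edge counter is private on all graphs and is not given a degree bound.

## 1 Introduction

Contact networks and social networks grow over time, and statistics about them can expose their members. Node differential privacy [DMNS06, BBDS13, KNRS13] protects a person together with all of their connections. Its main difficulty is that one person, a *hub*, may be connected to everyone else.

The first node-private algorithms for continual release [SLMVC18, FHO21] excluded hubs by assumption: they are private only on streams of maximum degree at most $D$. Jain, Smith and Wagaman [JSW24] call this *$D$-restricted* privacy. They transform any such algorithm into one that is private on all streams and nearly as accurate on $D$-bounded ones.

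To recognize hubs, the transformation stores the exact degree of every node. This can add a risk that the original algorithm did not have. A $D$-restricted edge counter stores only noisy totals, and a breach of its memory reveals little. After the transformation, a breach reveals how many contacts each person has had. Can the promise be removed without keeping such a record?

**Background: Pan-privacy.** Pan-privacy [DNPRY10] requires the internal state, jointly with the output, to be differentially private. It has accompanied continual observation from the start: the counter of [DNPR10] is pan-private against one intrusion. Running it with parameter $\varepsilon/D$ gives a $D$-restricted node-pan-private edge counter with error $D\cdot\mathrm{polylog}(T)/\varepsilon$ over $T$ steps.

Without the promise, the algorithm must limit the effect of a hub while its memory cannot reveal that the hub exists. We determine what this costs.

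### 1.1 Our Results

Table 1 summarizes the results. In every column, accuracy is required only on $D$-bounded streams.

| Statistic | Secret memory, all streams [JSW24] | Pan-private, $D$-restricted | Pan-private, all streams |
|---|---|---|---|
| Edges | $\mathrm{polylog}\,n$ | $\mathrm{polylog}\,n$ | $\widetilde\Theta(\sqrt n)$ |
| Degree histogram | $\mathrm{polylog}\,n$ | $\widetilde\Theta(\sqrt n)$ | $\widetilde\Theta(n)$ |
| Connected components | $\mathrm{polylog}\,n$ | $\Theta(n)$ | $\Theta(n)$ |

*Table 1: Additive error of one final answer under node privacy, for the parameters in the abstract. Error $n$ is trivial in the last two rows.*

**Edge Counts.** For $D\le n^{1/4}$ and every $T$, the optimal error is $\widetilde\Theta(D\min\{T,\sqrt n\})$ (Theorems 3.1 and 3.2). Under the promise it is $O(D)$. Hence no transformation with polylogarithmic loss, black-box or otherwise, preserves pan-privacy. To our knowledge, the upper bound is the first node-pan-private edge counter with error $o(n)$ on sparse streams of arbitrary length.

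**Degree Histograms.** Our main theorem shows that removing the promise can destroy almost all accuracy. Under the promise, error $O(D^2\sqrt n)$ is achievable for $D\le n^{1/4}$. Without it, for $T\ge n$ and $D$ above a constant, the error is
$$\Omega\big(\min\{1.05^D\sqrt n,\ n/\log^2 n\}\big)$$
(Theorem 4.1). The proof uses accuracy only on disjoint unions of stars, and it uses only the privacy of the memory.

**Connected Components.** Here the promise does not help. The error is $\Omega(n)$ already for $D=3$ and $T=2$ (Theorem 5.2).

**Scope.** Our upper bounds concern one final answer, and we do not determine the optimal pan-private error for continual release of edge counts. We also leave open the exponents for triangles, for $k$-stars, and for histograms with constant $D$. Privacy is information-theoretic throughout.

### 1.2 Techniques

**A Hub Looks Like a Newcomer.** The memory has nearly the same distribution whether a node has had many edges or none. So any bounded nonnegative quantity that is small in expectation for a node's first edge is small for a hub's next edge, and conversely.

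For edge counts we pass from newcomers to hubs. Bessel's inequality shows that an accurate algorithm must count a typical newcomer's edges from almost every state. It therefore keeps counting the edges of a hub.

For histograms we pass from hubs to newcomers. A hub can touch a constant fraction of the nodes without being noticed, so its edges can barely change what the memory says about those nodes. The same must then hold for ordinary edges. But tracking the parity of a degree requires each edge to *reverse* what the memory says. We show that a measure of the stored information about parities contracts whenever a random matching arrives.

**A Mask that Cancels on Sparse Graphs.** Our algorithm hides the edge count under a mask of size about $n$, which is split among $n$ Gaussian registers. Each edge rotates the registers of its endpoints by the angle $n^{-1/2}$. When degrees are small, the registers still determine the mask up to about $D\sqrt n$. A hub rotates many registers, and this shifts the apparent mask by almost exactly the number of edges it adds.

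### 1.3 Related Work

The closest works are [JSW24] and the randomized projection of Aden-Ali, Sealfon, Smith, Steinke and Ullman [ASSSU26], which has tight node stability on all graphs. Both rely on per-node counters whose contents stay secret.

Lower bounds of order about $\sqrt n$ are known for pan-private distinct counts and inner products [MMPRTV10, MMNW11]. They concern functions that relate two parts of the input. The edge count is a plain sum, and under the promise it has error $O(D)$, so such arguments do not apply to it. Our $D$-restricted histogram bounds are adaptations of those lower bounds and of the modular counters of [DNPRY10].

Hybrid and chain-rule arguments were used for record-level pan-privacy in [AJM20, CU21]. Our bound for components follows the hidden matching method from communication complexity [GKKRW07, KKS15], with privacy in place of a space bound. The data-dependent noise scale in our algorithm follows [NRS07].

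Epasto, Lyu and Manurangsi [ELM26] prove lower bounds on the *amount* of memory needed for user-level privacy. Our bounds concern its *secrecy*. Raskhodnikova, Smith, Wagaman and Zavyalov [RSWZ26] study node privacy in the local model, where each node sees its whole adjacency list at once.

### 1.4 Organization

Section 2 gives the model and two tools. Sections 3 and 4 treat edge counts and degree histograms without the promise. Section 5 treats $D$-restricted algorithms.

## 2 Preliminaries

Nodes have names in $[n]$. A *graph stream* $S=(S_1,\dots,S_T)$ lists the nodes and edges inserted into a simple graph at each step. It is *$D$-bounded* if the final graph has maximum degree at most $D$. Two streams are *node neighbors* if one results from the other by deleting a node and all its edges. The *degree histogram* counts the nodes of each degree $1,\dots,D$.

An algorithm starts in a random state $s_0$. At step $t$ it samples $s_t$ from a distribution determined by $(t,s_{t-1},S_t)$. At the end it samples an answer $F$ from a distribution determined by $s_T$. Coins that are not written into the state are lost. There is no bound on time or space.

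**Definition 2.1 (Pan-privacy).** An algorithm is *$(\varepsilon,\delta)$-node-pan-private* if, for all node neighbors $S,S'$, times $t$ and events $A$,
$$\Pr_S[(s_t,F)\in A]\le e^\varepsilon\Pr_{S'}[(s_t,F)\in A]+\delta .$$
It is *$D$-restricted* node-pan-private if this holds whenever $S$ and $S'$ are $D$-bounded.

**Definition 2.2 (Error).** An algorithm has *error $\alpha$* for a statistic if, on every $D$-bounded stream, with probability at least $0.99$, its answer is within $\ell_\infty$ distance $\alpha$ of the statistic of the final graph.

A pan-private continual release algorithm yields such an algorithm by keeping only its last answer.

**Conventions.** In all lower bounds, $\varepsilon=1$, $\delta\le1/n$, and $n$ is sufficiently large. Short streams are padded with empty steps. Unless stated otherwise, all $n$ nodes arrive in the first step.

**Lemma 2.3 (Rewiring).** *Consider a $(1,\delta)$-node-pan-private algorithm and streams $S,S'$ that differ only in the edges at one node. For every function $g$ with values in $[0,B]$,*
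$$\mathbb E_S\,g(s_t,F)\le 8\,\mathbb E_{S'}\,g(s_t,F)+4\delta B .$$
*The same holds for a $D$-restricted algorithm if both streams are $D$-bounded.*

*Proof.* Deleting the node gives a common neighbor, so $\Pr_S[A]\le e^2\Pr_{S'}[A]+(1+e)\delta$. Integrate over the level sets of $g$. ∎

By conditioning, the lemma also applies when the streams are random and $g$ depends on the choices that define them. We also use the following observation.

(R) If $P(A)\le C\,Q(A)+\delta'$ for all $A$, then the set on which the density of $P$ exceeds $2C$ times that of $Q$ has $P$-probability at most $2\delta'$.

**Lemma 2.4 (Nearly uniform signs).** *Let $y\in\{\pm1\}^N$ be jointly distributed with $V$, and let $y^\circ$ be uniform and independent of $V$. Then*
$$d_{TV}\big((V,y),(V,y^\circ)\big)^2\le\sum_u\mathbb E\big[\mathbb E[y_u\mid V,y_{<u}]^2\big].$$

*Proof.* A sign with mean $\mu$ has KL divergence at most $\mu^2$ from a uniform sign. Apply the chain rule and Pinsker's inequality. ∎

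## 3 Near-Optimal Bounds for Counting Edges

**Theorem 3.1 (Lower bound).** *Let $1\le D\le n^{1/4}$ and $\delta\le 1/n$. Every $(1,\delta)$-node-pan-private algorithm for the edge count has error $\Omega(D\min\{T,\sqrt n\})$.*

**Theorem 3.2 (Upper bounds).** *Let $1\le D\le n^{1/4}$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Put $\kappa=K\ln(2/\delta)/\varepsilon$ for a sufficiently large constant $K$, and assume $\kappa\le\sqrt n$. There are $(\varepsilon,\delta)$-node-pan-private algorithms for the edge count with errors*

1. *$O(DT/\varepsilon)$, and*
2. *$O(\kappa(D+\kappa)\sqrt n)$.*

### 3.1 Proof of the Lower Bound

Let $N=\lfloor n/4\rfloor$, $M=\min\{T,\lfloor\sqrt n/200\rfloor\}$ and $\omega=e^{i\pi/M}$. Suppose that the error is at most $DM/3$.

**The Input.** There are $N$ *centers* and $\lceil 2N/D\rceil$ disjoint *blocks* of $D$ other nodes. Each block has $D$ *slots*. To *attach* a center at a slot is to join it to all nodes of that slot's block.

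Give the centers distinct uniformly random slots $\beta_u$, independent uniform times $\tau_u\in[M]$, and independent uniform bits $x_u$. If $x_u=1$, center $u$ is attached at $\beta_u$ in step $\tau_u$. This stream is $D$-bounded and has $D\sum_u x_u$ edges.

**A Typical Center.** Define
$$Z=\exp\Big(\tfrac{i\pi}{M}\big(F/D-\textstyle\sum_u x_u\big)\Big),\qquad
c_v=\mathbb E\big[(2x_v-1)Z\ \big|\ \beta,\tau,\ s_{\tau_v-1},\ (x_u)_{\tau_u<\tau_v}\big].$$
The variables $(2x_v-1)c_v$ are orthogonal. Indeed, given $\beta$ and $\tau$, if $u\ne v$ and $\tau_u\le\tau_v$, then $x_v$ is independent of $(x_u,c_u,c_v)$. Their sum $X$ satisfies
$$\mathbb E[Z\bar X]=\sum_v\mathbb E|c_v|^2=\mathbb E|X|^2 .$$
Since $|Z|=1$, this quantity is at most $1$. Fix a center $v$ with $\mathbb E|c_v|\le N^{-1/2}$.

Let $Z_v$ be defined like $Z$, with $x_v$ omitted from the sum. Let $R_t$ consist of the slots and times of the other centers, together with their bits used before step $t$. Start the algorithm in state $s$ just before step $t$, and average over the remaining bits and coins. Define

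- $A_t(s,R_t,b)$ as the mean of $Z_v$ if $v$ is attached at slot $b$ in step $t$ and gets no later edges;
- $B_t(s,R_t)$ as the mean of $Z_v$ if $v$ gets no edges from step $t$ on.

When $\tau_v=t$ we have $c_v=(\omega^{-1}A_t-B_t)/2$. Therefore
$$\frac1M\sum_{t=1}^M e_t\le\frac2{\sqrt N},\qquad\text{where } e_t=\mathbb E\,|A_t-\omega B_t|. \tag{1}$$
In $e_t$, the state comes from the run in which $v$ is isolated, and $b$ is uniform among the at least $N$ slots not assigned to other centers.

**Turning It into a Hub.** In *hybrid $t$*, the other centers behave as before, and $v$ is attached in each of the steps $1,\dots,t$. Each time it takes a uniform unassigned slot in a block that it has not yet used. This excludes at most $DM\le N/2$ slots, so each slot is at most twice as likely as in $e_t$.

Let $H_t$ be the mean of $Z_v$ in hybrid $t$. Then $H_t$ and $H_{t-1}$ are the means of $A_t$ and $B_t$ when the state comes from hybrid $t-1$. Lemma 2.3 gives
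$$|H_t-\omega H_{t-1}|\le 2(8e_t+8\delta).$$
Since $\omega^M=-1$, inequality (1) yields
$$|H_M+H_0|\le M(32/\sqrt N+16\delta)\le 1/2 .$$

Hybrid $0$ is $D$-bounded, so there $\operatorname{Re}Z_v\ge\cos(\pi/3)=1/2$ with probability at least $0.99$. By Lemma 2.3, the same event has probability at least $0.9$ in hybrid $M$. Hence $\operatorname{Re}(H_0+H_M)\ge0.485+0.35$, a contradiction. ∎

### 3.2 Proof of the Upper Bounds

**Item (1).** Initialize a counter with $\mathrm{Lap}(2DT/\varepsilon)$. At each step, add the largest number of arriving edges that form a $D$-bounded graph. Output the counter plus fresh noise of the same scale. One node changes each increment by at most $D$. The first noise therefore protects the state, and the second protects the answer given the state.

**Item (2).** Let $\theta=n^{-1/2}$.

> **Algorithm 1.**
>
> 1. For each $u\in[n]$, set $z_u=1+\kappa\xi_u\in\mathbb C$. The real and imaginary parts of the $\xi_u$ are independent standard Gaussians.
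> 2. Set $C=\sqrt n\sum_u\operatorname{Im}z_u+\mathrm{Lap}(\kappa^2\sqrt n)$. The state is $(z,C)$.
> 3. For each arriving edge $\{u,w\}$, multiply $z_u$ and $z_w$ by $e^{i\theta}$, and add $1$ to $C$.
> 4. Output $F=\sqrt n\sum_u\operatorname{Im}z_u-C+\mathrm{Lap}(\lambda)$, where $\lambda=\kappa^2\sqrt n+\kappa|C|/\sqrt n$.

**Accuracy.** Let $d_u$ be the final degrees and $m$ the number of edges. Apart from the two Laplace terms,
$$F=\sqrt n\sum_u\operatorname{Im}\big((1+\kappa\xi_u)(e^{i\theta d_u}-1)\big)-m .$$
Since $\sum_u d_u=2m$, the mean of this expression is within $\sum_ud_u^3/(6n)\le D^3\le D\sqrt n$ of $m$. Its standard deviation is at most $\kappa D\sqrt n$. With probability $0.999$ we have $|C|\le nD+O(\kappa n)$, and then $\lambda=O(\kappa(D+\kappa)\sqrt n)$. The error bound follows.

**Privacy.** Let $S'$ result from an arbitrary stream $S$ by adding a node $v$ (put $\sigma=1$) or deleting it (put $\sigma=-1$). Fix $t$, and let $L=\ln(2/\delta)$. We sample the registers at time $t$, the counter at time $t$, and $F$ from the run on $S$. We show that each contributes $O(L/\kappa)$ to the log-likelihood ratio, except with probability $\delta/3$. For large $K$, this proves the claim.

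*Registers.* Under either stream they are Gaussian with covariance $\kappa^2I$. The means differ by at most $2$ at $v$ and by at most $\theta$ elsewhere, hence by at most $\sqrt5$ in Euclidean norm. The contribution is $O(\sqrt L/\kappa)$.

*Counter.* Given the current registers, each stream determines the initial registers. So the counter is conditionally Laplace with scale $\kappa^2\sqrt n$. Let $U$ be the set of neighbors of $v$ through time $t$. The two centers of this distribution differ by
$$\sum_{u\in U}\Big[\sigma+\sqrt n\operatorname{Im}\big((1+\kappa\xi_u)(e^{-i\sigma\theta}-1)\big)\Big]+\sqrt n\operatorname{Im}\big((1+\kappa\xi_v)(e^{-i\sigma\theta|U|}-1)\big).$$
Each bracket has mean $\sigma(1-\theta^{-1}\sin\theta)=O(1/n)$. The whole expression is therefore Gaussian with mean $O(\sqrt n)$ and variance at most $5\kappa^2n$. The contribution is $O(\sqrt L/\kappa)$.

*Answer.* Given the state at time $t$, each stream determines the final state. The final counters differ by at most $n$, so the two scales satisfy $|\lambda-\lambda'|\le\kappa\sqrt n\le\lambda/\kappa$.

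Let $U'$ be the set of later neighbors of $v$, and let $z_u=(1+\kappa\xi_u)e^{i\theta d_u}$ be the final registers under $S$. The two conditional means of $F$ differ by
$$\sum_{u\in U'}\Big[\sqrt n\operatorname{Im}\big(z_u(e^{i\sigma\theta}-1)\big)-\sigma\Big]+\sqrt n\operatorname{Im}\big(z_v(e^{i\sigma\theta|U'|}-1)\big).$$
By the mean value theorem, each bracket has mean at most $\theta(d_u+1)$ in absolute value. So the expression is Gaussian, with mean at most $2m/\sqrt n+3\sqrt n$ in absolute value and variance at most $5\kappa^2n$.

Except with probability $\delta/10$, the initial counter is $O(\kappa nL)$ in absolute value. In that case $m\le|C|+O(\kappa nL)$, where $C$ is the final counter. Thus, except with probability $\delta/5$, the means differ by $O(\lambda L/\kappa)$. The last noise term is $O(\lambda L)$ except with probability $\delta/10$. Substituting these bounds into the two Laplace densities gives a contribution of $O(L/\kappa)$. ∎

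## 4 A Nearly Linear Lower Bound for Degree Histograms

**Theorem 4.1 (Degree histograms).** *There is a constant $D_0$ such that, for $D\ge D_0$, $T\ge n$ and $\delta\le1/n$, every $(1,\delta)$-node-pan-private algorithm for the degree histogram has error*
$$\Omega\big(\min\{1.05^D\sqrt n,\ n/\log^2n\}\big).$$

**The Input.** Let $k=\min\{D,\lceil10\ln n\rceil\}$ and $N=\lfloor n/(k+1)\rfloor$. There are $N$ centers and $k$ *stages*. Each stage has its own $N$ leaves and lasts $M=W\lfloor N/(6W)\rfloor$ steps. Here $W$ is an integer constant chosen below. Until it is chosen, implicit constants do not depend on $W$.

In a stage, each center $u$ independently draws a uniform sign $x_u$ and a uniform time $\tau_u\in[M]$. A uniform bijection assigns it a leaf $\ell_u$. If $x_u=-1$, the edge $\{u,\ell_u\}$ arrives at time $\tau_u$. The stream is $k$-bounded and has at most $n$ steps.

**The Potential.** Let $\chi_u=(-1)^{\deg u}$ at the start of a stage. The stage replaces $\chi$ by the coordinatewise product $\chi x$. We measure what a state $s$ says about $\chi$ by
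$$J(\chi;s)=\sum_{u=1}^N\mathbb E\big[\mathbb E[\chi_u\mid s,\chi_{<u}]^2\big]\ \in[0,N].$$
Within a stage, we number the states $s_0,\dots,s_M$ and write $J=J(\chi;s_0)$.

**Lemma 4.2 (Contraction).** *For a suitable constant $W$, every stage satisfies $J(\chi x;s_M)\le0.9\,J+O(1)$.*

We first show how the lemma implies the theorem.

*Proof of Theorem 4.1.* At the start of the last stage, $J\le J^*:=0.9^{k-1}N+K'$ for a constant $K'\ge1$. Put $\rho=0.1/\sqrt{J^*}$. Consider a second experiment in which the signs of the last stage are biased: independently, $x_u=\chi_u$ with probability $(1+\rho)/2$.

In this experiment, $x_{<u}$ is generated from $\chi_{<u}$ by independent coins. Jensen's inequality gives
$$\sum_u\mathbb E\big[\mathbb E[x_u\mid s_0,x_{<u}]^2\big]\le\rho^2J\le0.01 .$$
Both experiments generate $F$ from $(s_0,x)$ in the same way. By Lemma 2.4, the two distributions of $F$ are within total variation distance $0.1$.

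The expected number of nodes of odd degree differs by $\rho N/2$ between the experiments. In each, this number is a sum of $k+1$ binomial variables with $N$ trials, so its standard deviation is at most $(k+1)\sqrt N$. We have
$$\rho N=\Omega\big(\min\{1.054^k\sqrt N,\ N\}\big).$$
For large $D_0$ and $n$, Chebyshev's inequality therefore puts the number within $\rho N/8$ of its mean with probability $0.99$.

If the error is $\alpha$, the odd entries of $F$ up to degree $k$ estimate this number within $k\alpha$. If $k\alpha<\rho N/8$, they would distinguish the experiments. Hence $\alpha\ge\rho N/(8k)$, which gives the stated bound. ∎

### 4.1 One Edge Barely Changes the Stored Information

Fix the set $Y$ of edges of a stage, with their arrival times. Call a center or a leaf of this stage *idle* if it has no edge in $Y$. In the run on $Y$, with the earlier stages still random, define
$$\mu_t^u(s,\chi_{<u})=\mathbb E[\chi_u\mid s_t=s,\ \chi_{<u}]\in[-1,1].$$
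We treat these functions as fixed decoders and apply them in other runs too. In any run, write $g_t^u=\mu_t^u(s_t,\chi_{<u})$. Let
$$\eta=J/W+W(\sqrt J+1).$$

**Lemma 4.3.** *Suppose that $Y$ has $N'\ge N/3$ idle centers, and let $v$ be an idle leaf. Choose an idle center $u$ and a time $t\in[M]$ uniformly. Run the stage on $Y$ with the extra edge $\{u,v\}$ at time $t$. Then $\mathbb E(g_{t-1}^u-g_t^u)^2=O(\eta/N)$.*

*Proof.* Let $h=(u_1,\dots,u_M)$ be a uniformly random sequence of distinct idle centers. The *hub run* processes $Y$ together with the edge $\{u_t,v\}$ at each time $t$. Write $\mathbb E'$ for expectation over $h$ and this run, and let
$$p_t^u=\mathbb E'[\chi_u\mid s_t,\chi_{<u},h].$$

**Step 1: The decoders remain nearly correct.** We claim that, for every fixed $h$ and $t$,
$$V:=\sum_u\mathbb E'\big[(p_t^u-g_t^u)^2\mid h\big]=O(1). \tag{2}$$
Consider $Z=\sum_u(p_t^u-g_t^u)(\chi_u-g_t^u)$ as a function of $(s_t,\chi)$. It satisfies $|Z|\le4N$, and its mean in the hub run is $V$. In the run on $Y$, its terms are martingale differences. So in that run
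$$\mathbb EZ^2\le\sum_u\mathbb E(p_t^u-g_t^u)^2\le8V+16\delta N,$$
by Lemma 2.3. Applying the same lemma to $|Z|$ gives $V\le8\sqrt{8V+16}+16$, which proves (2).

**Step 2: Little information is lost in a typical window.** For fixed $h$ and $t\le t'$, the variables $\chi,s_t,s_{t'}$ form a Markov chain. So $p_{t'}^u$ is a conditional expectation of $p_t^u$, and
$$\mathbb E'[(p_t^u-p_{t'}^u)^2\mid h]=\mathbb E'[(p_t^u)^2\mid h]-\mathbb E'[(p_{t'}^u)^2\mid h]. \tag{3}$$
Hence $I_t=\sum_{u\text{ idle}}\mathbb E'(p_t^u)^2$ is nonincreasing, and $I_0\le J$.

Divide the stage into $W$ equal windows. For a window $(a,b]$, let $\Delta=I_a-I_b$. The average of $\Delta$ over the windows is at most $J/W$. By (2) and (3),
$$\sum_{u\text{ idle}}\mathbb E'(g_t^u-g_{t'}^u)^2=O(\Delta+1)\qquad(a\le t\le t'\le b). \tag{4}$$

**Step 3: The decoder of $u_t$ moves little before and after time $t$.** Let $a<t\le b$. Given the run through time $t-1$, the center $u_t$ is uniform among at least $N/6$ idle centers. So (4) gives
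$$\mathbb E'(g_a^{u_t}-g_{t-1}^{u_t})^2=O((\Delta+1)/N). \tag{5}$$

Next, form $h^*$ from $h$ by replacing $u_t$ with a uniform idle center outside $h$. Then $h^*$ has the same distribution as $h$. Given $h^*$, the center $u_t$ is uniform among at least $N/6$ idle centers. By (4), the mean of $(g_t^{u_t}-g_b^{u_t})^2$ in the run with $h^*$ is $O((\Delta+1)/N)$.

The runs with $h$ and $h^*$ receive the same input after time $t$. So the conditional mean of this square given $(s_t,\chi)$ is the same function in both, and it is bounded by $4$. The two streams differ only at $v$. Lemma 2.3 gives
$$\mathbb E'(g_t^{u_t}-g_b^{u_t})^2=O((\Delta+1)/N). \tag{6}$$

**Step 4: Touched centers lose about as much information as the others.** Let $A=\{u_t:a<t\le b\}$. For $r\in\{a,b\}$, define
$$\Xi=\sum_{u\in A}(g_r^u)^2-\frac{|A|}{N'}\sum_{u\text{ idle}}(g_r^u)^2 .$$
First evaluate $\Xi$ in the run on $Y$, with $h$ drawn independently and not used. Given $(s_r,\chi)$, the set $A$ is a uniform sample without replacement. So $\Xi$ has conditional mean $0$ and conditional variance at most $\sum_u(g_r^u)^4\le\sum_u(g_r^u)^2$. The last sum has mean at most $J$, and hence $\mathbb E|\Xi|\le\sqrt J$.

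Since $|\Xi|\le N$, Lemma 2.3 gives $\mathbb E'|\Xi|=O(\sqrt J+1)$. Also, (2) and the Cauchy–Schwarz inequality give
$$\sum_{u\text{ idle}}\mathbb E'\big|(p_r^u)^2-(g_r^u)^2\big|=O(\sqrt J+1).$$
Together these bounds show that
$$\mathbb E'\sum_{u\in A}(p_r^u)^2=\frac{|A|}{N'}I_r\pm O(\sqrt J+1).$$
Subtract the case $r=b$ from the case $r=a$. Apply (3) and then (2), and divide by $|A|=M/W$. For $t$ uniform in $(a,b]$, we obtain
$$\mathbb E'(g_a^{u_t}-g_b^{u_t})^2=O\big((\Delta+W(\sqrt J+1))/N\big). \tag{7}$$

**Step 5: From the hub to a single edge.** Combine (5), (6) and (7) by the triangle inequality, and average over the windows. For $t$ uniform in $[M]$, this gives
$$\mathbb E'(g_{t-1}^{u_t}-g_t^{u_t})^2=O(\eta/N).$$
Now delete all edges of $v$ except the one at time $t$. The input at time $t$ is unchanged, so the conditional mean of this square given $(s_{t-1},\chi)$ is unchanged. Since $u_t$ is a uniform idle center, one more application of Lemma 2.3 finishes the proof. ∎

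### 4.2 Proof of the Contraction Lemma

Let $Y_{-u}$ be the timed edges of the stage other than the possible edge at $u$, and let
$$\mathcal F_u=(\chi_{<u},\,Y_{-u},\,\tau_u,\,\ell_u,\,s_{\tau_u}).$$
The pair $(s_M,(\chi x)_{<u})$ is generated from $\mathcal F_u$ by independent coins. Therefore
$$J(\chi x;s_M)\le\sum_u\mathbb E\big[\mathbb E[\chi_ux_u\mid\mathcal F_u]^2\big].$$
For a given $u$, put $q_\pm=\Pr[x_u=\pm1\mid\mathcal F_u]$ and $\phi_\pm=\mathbb E[\chi_u\mid\mathcal F_u,x_u=\pm1]$. Let $\phi=q_+\phi_++q_-\phi_-$. Then
$$\mathbb E[\chi_ux_u\mid\mathcal F_u]=q_+\phi_+-q_-\phi_-=(q_+-q_-)\phi+2q_+q_-(\phi_+-\phi_-). \tag{8}$$

**First term.** Changing $x_u$ changes one edge. By Lemma 2.3 and (R), we have $q_+/q_-\in[1/16,16]$, and hence $|q_+-q_-|\le15/17$, except with probability $O(\delta)$.

Moreover, $\phi=\mathbb E[\chi_u\mid\mathcal F_u]$, and $\mathcal F_u$ is generated from $(s_0,\chi_{<u})$ by independent coins. So $\sum_u\mathbb E\phi^2\le J$. The mean squares of the first term sum to at most $(15/17)^2J+O(1)$.

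**Second term.** Use the decoders defined by $Y_{-u}$. When $x_u=1$, the run is the run on $Y_{-u}$, so we may take $\phi_+=g_{\tau_u}^u$. When $x_u=-1$, the run agrees with that run before time $\tau_u$, so $\phi_-=\mathbb E[g_{\tau_u-1}^u\mid\mathcal F_u,x_u=-1]$. Since $(2q_+q_-)^2\le q_-$, Jensen's inequality bounds the mean square of the second term by
$$\tfrac12\,\mathbb E\big[(g_{\tau_u-1}^u-g_{\tau_u}^u)^2\ \big|\ x_u=-1\big].$$

If $u$ is idle in $Y$, then $\Pr[Y_{-u}=Y]$ is twice the probability that the stage equals $Y$. Given $Y_{-u}$, the time $\tau_u$ is uniform and $\ell_u$ is a uniform idle leaf. Summing over $u$ therefore gives an average, over $Y$ and an idle leaf, of $N'$ times the expectation in Lemma 4.3. The event $N'<N/3$ has probability $e^{-\Omega(N)}$. So the sum is $O(\eta)$.

**Conclusion.** Minkowski's inequality applied to (8) gives
$$\sqrt{J(\chi x;s_M)}\le\tfrac{15}{17}\sqrt J+O\Big(\sqrt{J/W}+\sqrt{W(\sqrt J+1)}\Big).$$
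For a large constant $W$, the right side is at most $0.9\sqrt J+O(J^{1/4}+1)$. Its square is at most $0.9J+O(1)$. ∎

## 5 Pan-Privacy under the Promise

This section supplies the remaining entries of Table 1.

**Theorem 5.1 (Edges and histograms).** *Let $2\le D\le n^{1/4}$ and $\delta\le1/n$. Under $D$-restricted $(1,\delta)$-node-pan-privacy, the optimal error is $O(D)$ for the edge count. For the degree histogram it is $O(D^2\sqrt n)$ and $\Omega(\sqrt n)$.*

**Theorem 5.2 (Connected components).** *Let $D\ge3$, $T\ge2$ and $\delta\le1/n$. Every $D$-restricted $(1,\delta)$-node-pan-private algorithm for the number of connected components has error $\Omega(n)$.*

*Proof of Theorem 5.1.* **Edges.** Keep one counter, and add $\mathrm{Lap}(2D)$ to it at the start and at the end.

**Histograms, upper bound.** Keep one register in $\mathbb Z_{D+1}$ per name. Initialize it to $0$ with probability $\gamma=1/(4(D+1)^2)$, and to a uniform value otherwise. Each edge increments the registers of its endpoints. At the end, for each $a\in[D]$, count the registers equal to $a$ and add $\mathrm{Lap}(4(D+1))$. Then subtract $(1-\gamma)n/(D+1)$ and divide by $\gamma$.

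The estimates are unbiased and have total variance $O((n+D^3)/\gamma^2)$, which gives the error bound. One node affects at most $D+1$ registers, each with likelihood ratio at most $1+1/(2(D+1))$. So the state is $\frac12$-private. Given the state, the final counts have $\ell_1$ sensitivity at most $2(D+1)$, so the answer costs another $\frac12$.

**Histograms, lower bound.** Take $N=\lfloor n/3\rfloor$ centers and independent uniform $x,y\in\{0,1\}^N$. Center $u$ gets a newly arriving leaf in step 1 if $x_u=1$, and another in step 2 if $y_u=1$. The number of nodes of degree $2$ is $\langle x,y\rangle$.

Let $x'$ be a fresh sample from the distribution of $x$ given $s_1$. Then $(x',y,F)$ is distributed like $(x,y,F)$. So error $\alpha$ implies $|\langle x-x',y\rangle|\le2\alpha$ with probability at least $0.98$.

Flipping $x_u$ changes the distribution of $s_1$ by at most $(e-1+2\delta)/(e+1)<1/2$ in total variation. Hence $\Pr[x_u'\ne x_u]\ge1/4$, and with probability at least $1/8$ the two vectors differ in at least $N/8$ places. Given such a pair, $\langle x-x',y\rangle$ is a shifted binomial variable with at least $N/8$ trials. Thus $\alpha=\Omega(\sqrt N)$. ∎

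*Proof of Theorem 5.2.* Take $2N$ left nodes and $N$ right nodes, where $N=\lfloor n/3\rfloor$. In step 1, join each right node $w$ to the left node $\pi(w)$, for a uniform injection $\pi$.

Give the left nodes uniform signs $x_u$. Independently for each right node, let $y_w=x_{\pi(w)}$ with probability $(1+\rho)/2$, and $y_w=-x_{\pi(w)}$ otherwise. In step 2, join the positive left nodes in one path and the positive right nodes in another, in order of name. The stream is $3$-bounded.

Up to an additive constant, the components are the unmatched negative left nodes and the matching edges with two negative ends. Their number has mean $N/2+(1+\rho)N/4$ and standard deviation $O(\sqrt N)$. The input at step 2 depends only on $(x,y)$. It therefore suffices to show that, for a small constant $\rho>0$, the distribution of $(s_1,x,y)$ is within total variation distance $0.1$ of its distribution for $\rho=0$.

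Let $q_{w,u}=\Pr[\pi(w)=u\mid s_1,\pi(1),\dots,\pi(w-1)]$. Apply Lemma 2.4 with $V=(s_1,x)$, and in the $w$-th term condition also on $\pi(1),\dots,\pi(w-1)$. Since $x$ is independent of $(s_1,\pi)$, the squared distance is at most
$$\rho^2\sum_w\mathbb E\Big(\sum_uq_{w,u}x_u\Big)^2=\rho^2\sum_w\mathbb E\sum_uq_{w,u}^2=\rho^2\sum_w\mathbb E\,q_{w,\pi(w)} .$$

Fix $\pi(1),\dots,\pi(w-1)$. There remain $R\ge N$ possible values $u$ of $\pi(w)$. Let $P_u$ be the distribution of $s_1$ given $\pi(w)=u$, and let $Q$ be the average of the $P_u$. Then $q_{w,u}=R^{-1}\,dP_u/dQ$.

Exchanging two of these values in $\pi$ rewires at most two right nodes. Two applications of Lemma 2.3 give $P_u(A)\le64\,Q(A)+36\delta$ for all $A$. By (R),
$$\mathbb E\,q_{w,\pi(w)}\le128/N+72\delta=O(1/N).$$
The squared distance is thus $O(\rho^2)$, as required. ∎
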